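# On the Limiting Distribution of the Maximum Deviation of the Sample Density for Measurable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel estimates of a bounded density which is positive and continuous near a compact interval. The bandwidth is $1/\tau$, where $\tau\to\infty$ and $n/(\tau\log\tau)\to\infty$. The kernel is bounded, has a finite first moment, and is Lipschitz outside a bounded set, on which it need only be measurable. We show that whenever the essential maximum of the relative deviation is relatively stable with Woodroofe's normalization, it is asymptotically double exponential about its median. If the density is constant near the interval, the one-sided maximum is asymptotically double exponential for every such kernel, even when the estimate is not uniformly consistent. Its scale is then determined by the essential upper envelope of the kernel. No Gaussian approximation is used.

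## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from a density $f$, and let

$$f_n(x)=\frac{\tau}{n}\sum_{i=1}^nK(\tau(x-X_i))\tag{1.1}$$

be the sample density. We always assume that $f$ is bounded, that it is positive and continuous on a neighborhood of $[a,b]$, where $a<b$, and that $\tau=\tau_n$ satisfies

$$\tau\to\infty,\qquad n/(\tau\log\tau)\to\infty.\tag{1.2}$$

A *kernel* will be a bounded Borel function $K$, not necessarily positive, such that

$$\int K(u)\,du=1,\qquad\int|uK(u)|\,du<\infty,\tag{1.3}$$

and such that $K$ satisfies a uniform Lipschitz condition on the half-lines $|u|\ge u_0$ for some $u_0$. Thus every bounded Borel function with compact support and integral one is a kernel. Put

$$D_n(x)=\sqrt{\frac n\tau}\;\frac{f_n(x)-c_n(x)}{\|K\|_2\sqrt{f(x)}},\tag{1.4}$$

where $c_n$ is a nonrandom Borel function with $\sup_{[a,b]}|c_n-Ef_n|=o(\sqrt{\tau\log\tau/n})$. One may always take $c_n=Ef_n$, and one may take $c_n=f$ when the bias is of this order. Let $M_n^+$, $M_n^-$ and $M_n$ be the essential suprema over $[a,b]$ of $D_n$, $-D_n$ and $|D_n|$. They are ordinary maxima when $K$ and $c_n$ are continuous.

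Woodroofe (1966, 1967) proved that $W_n=M_n^+$ and $W_n=M_n$ are relatively stable:

$$W_n/\sqrt{2\log\tau}\to1\quad\text{in probability}.\tag{1.5}$$

He assumed Lipschitz conditions on $K$ and $f$, and $\tau$ lying between two powers of $n$. Almost sure versions under weaker hypotheses are due to Stute (1982) and Giné and Guillou (2002), among others.

Bickel and Rosenblatt (1973) found the limiting distribution for piecewise regular kernels. Let us call $W_n$ *asymptotically double exponential with factor $\theta_n$* if

$$P\{\theta_n(W_n-\operatorname{med}W_n)\le s\}\to2^{-e^{-s}}\quad\text{for all real }s.\tag{1.6}$$

Their theorem gives (1.6) with $\theta_n=\sqrt{2\log\tau}$, together with a formula for the median. It was extended by Rosenblatt (1976), Rio (1994), and Giné, Koltchinskii and Sakhanenko (2004), and to wavelets by Giné and Nickl (2010) and Bull (2013).

These works approximate $D_n$ by a Gaussian process and use an expansion of its covariance at the origin. A general Lipschitz kernel supplies no such expansion, and the Gaussian process need not have bounded paths even when $K$ is continuous (see Marcus and Pisier (1981) for the periodic case). Chan (2009) treats Poisson moving sums over regular sets directly. Chernozhukov, Chetverikov and Kato (2014) construct bands without a limit law, for classes of VC type.

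Woodroofe's definition of a kernel requires no smoothness, which suggests the following question: how much more must one know about $K$ in order to pass from (1.5) to (1.6)? Our main result, Theorem 5.1, says that nothing more is needed. For every kernel, and all $f$ and $\tau$ as above, (1.5) implies (1.6) with $\theta_n=\sqrt{2\log\tau}$. In particular, the limit law holds under Woodroofe's own hypotheses. It holds in the whole range (1.2) for all kernels which are Hölder continuous or locally of bounded variation.

Theorem 5.2 concerns densities which are constant near $[a,b]$, and does not assume (1.5). It states that $M_n^+$ satisfies (1.6) for *every* kernel, with

$$\theta_n=\frac{\|K\|_2}{\|K^*\|_2}\sqrt{2\log\tau},\qquad K^*(u)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{|v|<\delta}K(u+v).\tag{1.7}$$

For these densities and $K\ge0$, both $M_n^+$ and $M_n^-$ have the classical factor if and only if $K$ agrees a.e. with a locally Riemann integrable function. Theorem 5.3 treats all our densities and all a.e. continuous kernels, after a local centering. We obtain no formula for the medians in this generality.

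The key is a theorem on ratios of large deviation probabilities, proved without evaluating the probabilities. We change the intensity of the observations slightly near a short interval. Regarded as the addition or deletion of points, this moves the maximum by a known amount. Regarded as a change of measure, it multiplies the probability of a large maximum by a known factor.

Adding points in this way is the "sprinkling" of random graph theory, and Chatterjee (2019) uses small changes of measure to bound fluctuations from below. For Gaussian maxima, regularity of the tail without regularity of the process goes back to Tsirel'son (1975).

Section 2 replaces the sample by a Poisson process. The ratio theorem is proved in section 3, four auxiliary lemmas in section 4, and the limit theorems in section 5.

## 2. Preliminaries.

Write $m=n/\tau$, $L=\log\tau$ and $\lambda=\sqrt{2L}$, so that $\lambda\to\infty$ and $\lambda=o(\sqrt m)$. The letters $C,c$ denote positive constants not depending on $n$. Estimates are asserted for large $n$, and are uniform in the position of the points and intervals involved.

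We change scale by putting $\xi_i=\tau X_i$, $\varphi(y)=f(y/\tau)$ and $T=[\tau a,\tau b]$. Let $\nu$ be an independent Poisson variable with mean $n$. Then $\eta=\sum_{i\le\nu}\delta_{\xi_i}$ is a Poisson process with intensity $\Lambda(dy)=m\varphi(y)\,dy$. Writing $\eta(g)$ and $\Lambda(g)$ for integrals, let

$$\tilde\eta(g)=\eta(g)-\Lambda(g),\qquad\tilde\eta_0(g)=\sum_{i\le n}g(\xi_i)-\Lambda(g).$$

We use the following form of Talagrand's inequality. Let $Z$ be the supremum of $\tilde\eta_0(g)$, or of $\tilde\eta(g)$, over a countable class of functions with $|g|\le b_0$ and $\Lambda(g^2)\le v$. Then

$$P(|Z-EZ|>y)\le2\exp\left(-\frac{y^2}{2v+8b_0EZ+6b_0y}\right),\qquad y>0.\tag{2.1}$$

For $\tilde\eta_0$ this follows from Theorems 1.1 and 1.2 of Klein and Rio (2005), applied to $(g-Eg(\xi_1))/2b_0$. For $\tilde\eta$, apply those theorems to $k$ independent trials, each of which produces a point with probability $n/k$, and let $k\to\infty$. The point processes converge in total variation and the suprema are uniformly integrable.

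If $|g|\le Cm^{-1/2}$ and $t,v>0$ are fixed, then

$$\begin{aligned}P(\tilde\eta(g)>t\lambda)&\le\tau^{-t^2/v+o(1)}&&\text{if }\Lambda(g^2)\le v,\\ P(\tilde\eta(g)>t\lambda)&\ge\tau^{-t^2/v+o(1)}&&\text{if }v\le\Lambda(g^2)\le C.\end{aligned}\tag{2.2}$$

The first line is a case of (2.1). For the second, note that

$$\log Ee^{\theta\lambda\tilde\eta(g)}=\tfrac12\theta^2\lambda^2\Lambda(g^2)(1+o(1))$$

for each fixed $\theta$. Apply the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6) along subsequences on which $\Lambda(g^2)$ converges.

**Lemma 2.1.** *Let $H$ have Lipschitz constant at most $C_0$, and let $\|H\|_1\le\epsilon\le C_0$. Put $V(x)=m^{-1/2}\tilde\eta(H(x-\cdot))$, or the same with $\tilde\eta_0$. Then $\|H\|_\infty^2\le C_0\epsilon$, and $E\sup_I|V|\le C\epsilon^{1/4}$ for every interval $I$ of length at most one. Here $C$ depends only on $C_0$ and $\sup f$.*

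**Proof.** The graph of $|H|$ lies above a triangle of area $H(u)^2/C_0$ with apex over $u$. This gives the first assertion, and it follows that $EV(x)^2\le C\epsilon$.

For $0<t\le1$, the function $\Delta=H(\cdot+t)-H$ has $\int\Delta^2\le Ct\epsilon$ and $\int\Delta^4\le Ct^3\epsilon$. Hence, as in Woodroofe's Corollary 4.2,

$$E(V(x+t)-V(x))^4\le C(t^2\epsilon^2+t^3\epsilon/m)\le Ct^2\epsilon.$$

The largest of the $2^i$ dyadic increments of order $i$ therefore has $L_4$ norm at most $C2^{-i/4}\epsilon^{1/4}$. Since $V$ is continuous, summation over $i$ completes the proof. ∎

Let $w$ equal $1$ on $[-1,1]$, vanish off $[-2,2]$, and be linear in between. Put $d=L^8$ and $K_n(u)=K(u)w(u/d)$. For $x\in T$ define

$$g_x(y)=\frac{K_n(x-y)}{\|K\|_2\sqrt{m\varphi(x)}},\qquad Y(x)=\tilde\eta(g_x).$$

**Lemma 2.2.** *There are nonrandom functions $\beta$ with $\sup_T|\beta|=o(\lambda)$ for which*

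$$\sup_{x\in T}|D_n(x/\tau)-Y(x)-\beta(x)|=o_p(1/\lambda).$$

**Proof.** Let $\beta(x)=ED_n(x/\tau)$. By (1.3), $H=K-K_n$ satisfies the hypotheses of Lemma 2.1 with $\epsilon=CL^{-8}$. By that lemma and (2.1), its contribution to $D_n-ED_n$ on a given unit interval of $T$ exceeds $C/L$ in absolute value with probability at most $\exp(-cL^3)$. So we may replace $K$ by $K_n$.

It remains to compare $\tilde\eta_0(g_x)$ with $\tilde\eta(g_x)$. They differ by at most $Cm^{-1/2}$ times the number of unmatched observations within distance $2d$ of $x$. With probability tending to one, $|\nu-n|\le L\sqrt n$. Given such a $\nu$, the number of unmatched observations in an interval of length $5d$ is binomial with mean $\mu\le CdL\sqrt{m/\tau}$.

For fixed $\delta>0$ put $k=\delta\sqrt m/\lambda$. This number is at least $k$ with probability at most $(e\mu/k)^k\le\tau^{-k/3}$. Since $k\to\infty$ and $O(\tau)$ intervals suffice, the lemma follows. ∎

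We have $d=o(\tau)$ and $K_n\to K$ in $L_1$ and $L_2$. The continuity of $f$ therefore gives

$$|g_x|\le Cm^{-1/2},\qquad\Lambda(g_xg_{x'})=r(x-x')+o(1),\tag{2.3}$$

where $r(t)=\|K\|_2^{-2}\int K(u)K(u+t)\,du$. The function $r$ is continuous, vanishes at infinity, and satisfies $r(0)=1$ and $|r(t)|<1$ for $t\ne0$.

Divide $T$ into $N=\lceil\tau(b-a)\rceil$ equal *cells* $I_1,\dots,I_N$. Their length lies in $[\frac12,1]$. For an interval $I\subset T$ and a sign $\kappa=\pm1$, let

$$g_I=\frac1{|I|}\int_Ig_x\,dx,\qquad Z^\kappa(I)=\operatorname*{ess\,sup}_I\kappa Y,\qquad\rho^\kappa(I)=EZ^\kappa(I).$$

By Lebesgue's differentiation theorem, $Z^\kappa(I)=\sup_J\kappa\tilde\eta(g_J)$, where $J$ runs over the subintervals of $I$ with rational endpoints. Thus (2.1) is applicable. Since $Z^\kappa(I)\ge\kappa\tilde\eta(g_I)$,

$$0\le\rho^\kappa(I)\le E[Z^\kappa(I)_+]\le\rho^\kappa(I)+C.\tag{2.4}$$

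## 3. Large Deviations.

In this section $S$ is a nonempty set of signs for which

$$\max_{\kappa\in S}\max_j\rho^\kappa(I_j)=o(\sqrt m).\tag{3.1}$$

By (2.1), the variance of $Z^\kappa(I)$ is then bounded for $\kappa\in S$ and $I$ contained in a cell. Let $\beta^\kappa$, $\kappa\in S$, be bounded nonrandom Borel functions on $T$, depending on $n$, such that

$$\beta^\kappa(x)\le-\rho^\kappa(I_j)+o(\lambda),\qquad x\in I_j.\tag{3.2}$$

Fix an integer $\ell$, and call a union of at most $\ell$ consecutive cells a *block*. For a block $B$ and $\kappa\in S$ let

$$F_B^\kappa(u)=\Big\{\operatorname*{ess\,sup}_B\,(\kappa Y+\beta^\kappa)>u\Big\}.$$

We call a sequence of levels $u=u_n$ *high* if $\liminf u_n/\lambda\ge1$.

**Theorem 3.1.** *Assume (3.1) and (3.2). Let $u$ be high, $s$ real and $\epsilon>0$. Then there is a $\gamma>0$ such that, for all large $n$, all blocks $B$ and all $\kappa\in S$,*

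$$e^{-s-\epsilon}P(F_B^\kappa(u))-\tau^{-1-\gamma}\le P(F_B^\kappa(u+s/\lambda))\le e^{-s+\epsilon}P(F_B^\kappa(u))+\tau^{-1-\gamma}.\tag{3.3}$$

The proof requires two lemmas. The first says that over a short interval the maximum differs from the average by an almost constant amount, however large that amount may be.

**Lemma 3.1.** *For each $\epsilon>0$ there is a $\delta>0$ such that*

$$P\big(|Z^\kappa(I)-\rho^\kappa(I)-\kappa\tilde\eta(g_I)|>\epsilon\lambda\big)\le\tau^{-3}$$

*whenever $\kappa\in S$, $I$ lies in a cell, and $|I|\le\delta$.*

**Proof.** Apply (2.1) to the functions $\kappa(g_J-g_I)$, $J\subset I$. By (2.3) we may take $b_0=Cm^{-1/2}$ and $v=2\sup_{|t|\le\delta}(1-r(t))+o(1)$. The expected supremum is $\rho^\kappa(I)$. Both $b_0\rho^\kappa(I)$ and $b_0\lambda$ tend to zero, and $v$ is as small as we please. ∎

Let $u$ be high and $\epsilon_1>0$. By (3.2) and Lemma 3.1, each block may be divided into a bounded number of intervals $I$ so that

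$$F_B^\kappa(u)\subset\bigcup_I\{\kappa\tilde\eta(g_I)>(1-\epsilon_1)\lambda\},\tag{3.4}$$

apart from an event of probability $O(\tau^{-3})$.

Now fix $\epsilon\in(0,\frac12)$. Let $A$ be the $R$-neighborhood of $B$, choose $x_B\in B$, and put

$$\chi=\frac{\|K\|_2}{\sqrt{m\varphi(x_B)}}\,1_A.$$

For fixed $R$ we have $\Lambda(\chi^2)\le C$, and $\Lambda(\chi g_x)=\int_AK(x-y)\,dy+o(1)$ for $x\in B$. Since $\int K=1$, we may fix $R$ so large that

$$|\Lambda(\chi g_J)-1|\le\epsilon\quad\text{for all intervals }J\subset B.\tag{3.5}$$

The second lemma is a bivariate estimate. It shows that a large maximum nearly determines the number of points in $A$.

**Lemma 3.2.** *Let $U=\kappa\tilde\eta(\chi)$, and let $u$ be high. There is a $\gamma>0$ for which*

$$P\big(F_B^\kappa(u)\cap\{|U-\lambda|>2\epsilon\lambda\}\big)\le\tau^{-1-\gamma}.$$

**Proof.** Let $W=\kappa\tilde\eta(g_I)$, with $I$ as in (3.4), and let $\theta>0$ be small. If $W>(1-\epsilon_1)\lambda$ and $\pm(U-\lambda)>2\epsilon\lambda$, then

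$$W\pm\theta U>(1-\epsilon_1\pm\theta+2\theta\epsilon)\lambda.$$

By (2.3) and (3.5), the variance of $W\pm\theta U$ is at most $1\pm2\theta+2\theta\epsilon+C\theta^2+o(1)$. By (2.2), the probability in question is at most $\tau^{-p+o(1)}$, where

$$p=\frac{(1-\epsilon_1\pm\theta+2\theta\epsilon)^2}{1\pm2\theta+2\theta\epsilon+C\theta^2}=1+2\theta\epsilon+O(\theta^2+\epsilon_1).$$

Choose first $\theta$ and then $\epsilon_1$ so small that $p>1$ for both signs, and sum over $I$. ∎

**Proof of Theorem 3.1.** Let $t$ be the solution of $t-(2|t|+1)\epsilon=s$, so that $t=s+O(\epsilon)$. Put $h=\kappa t/\lambda$, and let $\eta'$ be a Poisson process with intensity $(1+h\chi)\Lambda$. Let $F'$ be the event obtained from $F_B^\kappa(u+s/\lambda)$ on replacing $\eta$ by $\eta'$, the centering $\Lambda$ being unchanged. We estimate $P(F')$ in two ways.

First, the law of $\eta'$ has density

$$\exp\{\eta(\log(1+h\chi))-h\Lambda(\chi)\}\le\exp(tU/\lambda)$$

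with respect to the law of $\eta$. Each fixed moment of $\exp(tU/\lambda)$ is bounded. Lemma 3.2, applied at the level $u+s/\lambda$, and Hölder's inequality with a large exponent therefore give

$$P(F')\le e^{t+2|t|\epsilon}P(F_B^\kappa(u+s/\lambda))+\tau^{-1-\gamma}\tag{3.6}$$

for some $\gamma>0$.

Second, we construct $\eta'$ from $\eta$. If $h\ge0$, add an independent Poisson process with intensity $h\chi\Lambda$. If $h<0$, delete each point $y$ independently with probability $|h|\chi(y)$. Let $\Omega_0$ be the event that

$$\eta(A)\le2\Lambda(A)\quad\text{and}\quad\sup_{J\subset B}\kappa\tilde\eta(\chi g_J)\le\epsilon.$$

The function $\chi$ is a multiple of $1_A$, and the parts of $\eta$ inside and outside $A$ are independent. Jensen's inequality, (2.4) and (3.1) thus show that the last supremum has expectation at most $Cm^{-1/2}\rho^\kappa(B)=o(1)$. Applying (2.1) with $b_0$ and $v$ of order $1/m$, and the usual tail bound to the Poisson variable $\eta(A)$, we find

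$$P(\Omega_0^c)\le Ce^{-cm}\le\tau^{-3}.$$

On $F_B^\kappa(u)$, let $J$ be the first rational subinterval of $B$, in a fixed enumeration, over which the average of $\kappa Y+\beta^\kappa$ exceeds $u$. It is a function of $\eta$. Consider the increment $\Delta=\kappa(\eta'(g_J)-\eta(g_J))$, conditionally on $\eta$.

If $h\ge0$, then $\Delta$ has mean $(t/\lambda)\Lambda(\chi g_J)$ and variance $h\Lambda(\chi g_J^2)$. If $h<0$, it has mean

$$(t/\lambda)\Lambda(\chi g_J)-|h|\,\kappa\tilde\eta(\chi g_J)$$

and variance at most $|h|\eta(\chi g_J^2)$. On $\Omega_0$, in either case, the mean is at least $(t-2|t|\epsilon)/\lambda=(s+\epsilon)/\lambda$ by (3.5), and the variance is at most $C/(\lambda\sqrt m)=o(\lambda^{-2})$.

By Chebyshev's inequality, $\Delta\ge s/\lambda$ with conditional probability $1-o(1)$, uniformly on $F_B^\kappa(u)\cap\Omega_0$. Hence

$$P(F')\ge(1-o(1))P(F_B^\kappa(u))-\tau^{-3}.\tag{3.7}$$

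Since $\epsilon$ is arbitrary, (3.6) and (3.7) yield the first inequality in (3.3), with a smaller $\gamma$. The second follows on applying the first with $-s$ in place of $s$ and $u+s/\lambda$ in place of $u$. ∎

We also record a consequence of (3.4).

**Corollary 3.1.** *If $u$ is high, then $P(F_B^\kappa(u))\le\tau^{-1+o(1)}$. Moreover, there is a $\gamma>0$ such that*

$$P(F_B^\kappa(u)\cap F_{B'}^{\kappa'}(u))\le\tau^{-1-\gamma}$$

*whenever $\kappa\ne\kappa'$ or $\operatorname{dist}(B,B')\ge\frac12$.*

**Proof.** The first assertion follows from (3.4) and (2.2). For the second, choose $r_0<1$ with $-r(t)\le r_0$ for all $t$ and $|r(t)|\le r_0$ for $|t|\ge\frac12$. If $I\subset B$ and $I'\subset B'$, then $\kappa\tilde\eta(g_I)+\kappa'\tilde\eta(g_{I'})$ has variance at most $2+2r_0+o(1)$. It exceeds $2(1-\epsilon_1)\lambda$ with probability at most $\tau^{-2(1-\epsilon_1)^2/(1+r_0)+o(1)}$. Take $\epsilon_1$ small and use (3.4). ∎

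## 4. Some Lemmas.

The first lemma locates the maximum to first order.

**Lemma 4.1.** *Assume (3.1), and let $\kappa_j\in S$ be any nonrandom signs, possibly depending on $n$. Then*

$$\lambda^{-1}\max_j\{Z^{\kappa_j}(I_j)-\rho^{\kappa_j}(I_j)\}\to1\quad\text{in probability}.$$

**Proof.** We omit the signs. Let $\epsilon>0$ be small. By (2.1),

$$P(Z(I_j)-\rho(I_j)>(1+\epsilon)\lambda)\le\tau^{-(1+\epsilon)^2+o(1)},$$

which gives the upper bound.

For the lower bound, divide $I_j$ into a fixed number of intervals so short that Lemma 3.1 applies and $\Lambda(g_I^2)\ge1-\epsilon/2$ for each of them. Their maxima have bounded variances, so one of them satisfies $\rho(I)\ge\rho(I_j)-C$. Lemma 3.1 and (2.2) now give

$$P(Z(I_j)-\rho(I_j)>(1-3\epsilon)\lambda)\ge\tau^{-1+\epsilon}.$$

These events are independent for cells more than $4d$ apart, and there are at least $c\tau/d$ such cells. With probability tending to one, at least one of the events occurs. ∎

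**Lemma 4.2.** *For every kernel and either sign,*

$$\max_j\rho^\kappa(I_j)\le C\big(1+\min_j\rho^\kappa(I_j)\big).$$

**Proof.** For an intensity $\mu$, let $V_\mu(x)$ be the sum of $K_n(x-\cdot)$ over a Poisson process with intensity $\mu$, centered at its mean. Put

$$\Phi_j(\mu)=E\operatorname*{ess\,sup}_{I_j}(\kappa V_\mu)_+.$$

The process $V_{\mu+\mu'}$ is the sum of independent copies of $V_\mu$ and $V_{\mu'}$. Thus $\Phi_j$ is subadditive, and it is increasing by Jensen's inequality. If $\mu$ is a multiple of Lebesgue measure, $\Phi_j(\mu)$ does not depend on $j$.

Choose an integer $k$ with $1/k\le\varphi\le k$ on the $2d$-neighborhood of $T$. For all $i,j$,

$$\Phi_i(\Lambda)\le\Phi_i(km\,dy)\le k^2\Phi_j(k^{-1}m\,dy)\le k^2\Phi_j(\Lambda).$$

Finally, $E[Z^\kappa(I_j)_+]$ lies between two constant multiples of $m^{-1/2}\Phi_j(\Lambda)$, and (2.4) applies. ∎

The next lemma is a bracketing argument of the kind used to prove consistency for Riemann integrable kernels; see Bertrand-Retali (1978).

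**Lemma 4.3.** *If $\kappa K$ is upper semicontinuous at almost every point, then $\max_j\rho^\kappa(I_j)=o(\sqrt m)$. If $K$ is Hölder continuous, or of bounded variation on bounded intervals, then $\max_j\rho^\kappa(I_j)=O(1)$ for both signs.*

**Proof.** Put $K_0(u)=K(u)w(u/(u_0+1))$. By Lemma 2.1, $K_n-K_0$ contributes $O(1)$ to $\rho^\kappa(I_j)$. It therefore suffices to consider $V(x)=\tilde\eta(\kappa K_0(x-\cdot))$.

Let $H_\delta(u)=\sup_{|v|<\delta}\kappa K_0(u+v)$. Under the first hypothesis, $\omega(\delta)=\int(H_{2\delta}-\kappa K_0)$ tends to zero with $\delta$, by bounded convergence. If $|x-x'|<\delta$, then

$$V(x)\le\tilde\eta(H_\delta(x'-\cdot))+Cm\,\omega(\delta).$$

Letting $x'$ run through a finite net in $I_j$, we obtain

$$E\operatorname*{ess\,sup}_{I_j}V_+\le C_\delta\sqrt m+Cm\,\omega(\delta).$$

This proves the first assertion.

If $K_0$ has bounded variation, integration by parts bounds $\operatorname{ess\,sup}_{I_j}|V|$ by a constant times $\sup_y|\tilde\eta(1_{[y_0,y]})|$, taken over an interval $[y_0,y_0+C]$. By Doob's inequality this has expectation $O(\sqrt m)$.

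If $K_0$ is Hölder of order $\alpha$, the $k$-th cumulant of $m^{-1/2}(V(x+t)-V(x))$ is $O(t^{k\alpha})$. The dyadic argument of Lemma 2.1 then applies in $L_p$, for an even $p>1/\alpha$. ∎

The function $K^*$ of (1.7) is upper semicontinuous, and $K\le K^*$ at every Lebesgue point of $K$. Our last lemma shows that the maximum cannot distinguish $K$ from $K^*$. The connection between translates of a measurable function and Riemann integrability is due to Talagrand (1982).

**Lemma 4.4.** *Let $K$ and $\psi$ be bounded Borel functions. With probability one,*

$$\operatorname*{ess\,sup}_{x\in T}\Big\{\psi(x)+\sum_{i\le n}K(x-\xi_i)\Big\}=\operatorname*{ess\,sup}_{x\in T}\Big\{\psi(x)+\sum_{i\le n}K^*(x-\xi_i)\Big\}.$$

**Proof.** We may change one summand at a time, conditioning on the other observations and absorbing their terms into $\psi$. So it suffices to show that $\psi+K(\cdot-y)$ and $\psi+K^*(\cdot-y)$ have the same essential supremum on $T$ for almost every $y$.

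Suppose that the second is larger for a set of $y$ of positive measure. Then there are rationals $p,q$ and a bounded set $G$ of positive measure with the following property. Put $G'=\{x\in T:\psi(x)>p\}$. For every $y\in G$, the set $\{x\in G':K(x-y)>q\}$ is null, while $\{x\in G':K^*(x-y)>q\}$ is not.

The function $\pi(u)=\int_G1_{G'}(u+y)\,dy$ is continuous and nonnegative. By Fubini's theorem,

$$\int_{\{K>q\}}\pi(u)\,du=0<\int_{\{K^*>q\}}\pi(u)\,du.$$

But if $K^*(u)>q$, every neighborhood of $u$ meets $\{K>q\}$ in a set of positive measure, and so contains a zero of $\pi$. Hence $\pi$ vanishes on $\{K^*>q\}$, a contradiction. ∎

## 5. The Limiting Distribution.

All three theorems will be deduced from the following statement about the Poisson process.

**Proposition 5.1.** *Assume (3.1) and (3.2). Suppose also that for each $j$ there is a $\kappa_j\in S$ with $\beta^{\kappa_j}=-\rho^{\kappa_j}(I_j)+o(\lambda)$ uniformly on $I_j$. Then*

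$$M=\max_{\kappa\in S}\ \operatorname*{ess\,sup}_T\,(\kappa Y+\beta^\kappa)$$

*is asymptotically double exponential with factor $\lambda$.*

**Proof.** Let $Q(u)$ be the sum of $P(F_{I_j}^\kappa(u))$ over all cells and all $\kappa\in S$, and let $u_n=\sup\{u:Q(u)\ge\frac12\}$. We have $Q(u)\ge P(M>u)$, so Lemma 4.1 shows that $u_n$ is high.

If $Q'$ is the corresponding sum over any family of $O(\tau)$ blocks of bounded length, then Theorem 3.1 gives

$$Q'(u_n+s/\lambda)=e^{-s+o(1)}Q'(u_n)+o(1).\tag{5.1}$$

Since $Q(u_n+s/\lambda)<\frac12\le Q(u_n-s/\lambda)$ for every $s>0$, it follows that $Q(u_n)\to\frac12$.

Fix $\ell\ge2$. Among the residue classes of $j$ modulo $\ell$, choose one which contributes least to $Q(u_n)$, and discard its cells. The remaining cells form blocks at mutual distance at least $\frac12$. Let $Q_\ell$ be the sum for these blocks, so that $Q_\ell\le Q$.

We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose that each event $F_i$ of a finite family is independent of the collection of events with indices outside a set $\mathcal N_i\ni i$. Then

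$$\Big|P\Big(\bigcap F_i^c\Big)-e^{-\sum P(F_i)}\Big|\le\sum_i\sum_{k\in\mathcal N_i}P(F_i)P(F_k)+\sum_i\sum_{k\in\mathcal N_i\setminus\{i\}}P(F_i\cap F_k).$$

For the events $F_B^\kappa(u_n+s/\lambda)$, the sets $\mathcal N_i$ have $O(d)$ elements. By Corollary 3.1 the right side is $O(d\tau^{-\gamma})=o(1)$ for some $\gamma>0$.

Put $G_n(s)=P(M\le u_n+s/\lambda)$. Applying (5.1) both to the blocks and to the discarded cells, we find

$$-\frac{e^{-s}}{2\ell}-o(1)\le G_n(s)-\exp\{-e^{-s}Q_\ell(u_n)\}\le o(1).\tag{5.2}$$

Compare (5.2) with its special case $s=0$, and let first $n$ and then $\ell$ tend to infinity. The result is

$$G_n(s)-G_n(0)^{\exp(-s)}\to0\quad\text{for every }s.$$

Moreover $G_n(0)\ge1-Q(u_n)\to\frac12$. Since $Q_2(u_n)\ge Q(u_n)/2$, (5.2) also gives $\limsup G_n(0)\le e^{-1/4}$.

Thus every subsequence has a further subsequence along which $\lambda(M-u_n)$ converges in distribution to a translate of the double exponential law. That law has a unique median, so the medians converge too, and (1.6) follows. ∎

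Errors of order $o_p(1/\lambda)$ do not affect (1.6). By Lemma 2.2 we may therefore apply the proposition to the original sample. Below, $S$ is $\{1\}$, $\{-1\}$ or $\{1,-1\}$ according as $M_n^+$, $M_n^-$ or $M_n$ is being considered.

**Theorem 5.1.** *Let $f$ be bounded, and positive and continuous near $[a,b]$. Let $\tau$ satisfy (1.2), and let $K$ be any kernel in the sense of section 1. Let $W_n$ be one of $M_n^+$, $M_n^-$, $M_n$. If $W_n/\sqrt{2\log\tau}\to1$ in probability, then*

$$P\{\sqrt{2\log\tau}\,(W_n-\operatorname{med}W_n)\le s\}\to2^{-e^{-s}}\quad\text{for all }s.$$

**Proof.** By Lemma 2.2,

$$\lambda^{-1}\max_{\kappa\in S}\max_jZ^\kappa(I_j)\to1\quad\text{in probability}.\tag{5.3}$$

Suppose that $\rho=\rho^\kappa(I_j)>4\lambda$ along a subsequence, for some $j$ and $\kappa\in S$. Then (2.1) gives

$$P(Z^\kappa(I_j)<\rho/2)\le2\exp\{-c\rho^2/(1+\rho/\sqrt m)\}\to0,$$

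contrary to (5.3). So (3.1) holds.

Lemma 4.1 and (5.3) now imply that $\min_j\rho^\kappa(I_j)=o(\lambda)$ for each $\kappa\in S$. By Lemma 4.2, $\max_j\rho^\kappa(I_j)=o(\lambda)$ as well. Proposition 5.1 therefore applies with $\beta^\kappa=\kappa\beta$. ∎

**Corollary 5.1.** *Let $f$ and $\tau$ be as in Theorem 5.1, and let the kernel be Hölder continuous or of bounded variation on bounded intervals. Then $M_n^+$, $M_n^-$ and $M_n$ satisfy (1.5), and satisfy (1.6) with factor $\sqrt{2\log\tau}$.*

**Proof.** Lemmas 2.2, 4.1 and 4.3 give (1.5). ∎

The hypotheses of Woodroofe's Theorem 5.1 are included here with $c_n=f$, since they make the bias $o(m^{-1/2})$.

The condition $n/(\tau\log\tau)\to\infty$ cannot be weakened. Take a rectangular kernel, a density constant near $[a,b]$, and $c_n=f$. Then $\lambda M_n^+$ is confined to a lattice whose span is a constant times $\sqrt{L/m}$, and a continuous limit requires that span to tend to zero.

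**Theorem 5.2.** *Let $f$ be bounded and equal to a constant $f_0>0$ near $[a,b]$. Let $\tau$ satisfy (1.2), and let $K$ be any kernel in the sense of section 1.*

*(i) $M_n^+$ is asymptotically double exponential with factor $\sqrt{2\log\tau}\,\|K\|_2/\|K^*\|_2$. Moreover, $\operatorname{ess\,sup}_{[a,b]}f_n\to f_0\int K^*$ in probability.*

*(ii) If $K$ agrees a.e. with a locally Riemann integrable function, then $M_n^+$, $M_n^-$ and $M_n$ are asymptotically double exponential with factor $\sqrt{2\log\tau}$.*

*(iii) Conversely, if $K\ge0$ and the conclusion of (ii) holds for both $M_n^+$ and $M_n^-$, then $K$ agrees a.e. with a locally Riemann integrable function.*

**Proof.** By translation invariance, $\rho^\kappa(I_j)=\rho^\kappa$ does not depend on $j$. Suppose that $\kappa K$ is a.e. upper semicontinuous for each $\kappa\in S$. Then (3.1) holds by Lemma 4.3, and Proposition 5.1 applies with

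$$\beta^\kappa=\kappa\beta-\max_{\kappa'\in S}\rho^{\kappa'}.$$

A change of $K$ on a null set does not alter the essential suprema, so this proves (ii).

For (i), note that $K^*-K$ has compact support and $\int K^*\ge1$. Thus $K^*/\int K^*$ is an upper semicontinuous kernel. Let $f_n^*$ be defined by (1.1) with $K^*$ in place of $K$. For large $n$,

$$Ef_n^*-Ef_n=f_0\Big(\int K^*-1\Big)\quad\text{on }[a,b].$$

By Lemma 4.4, with probability one,

$$\operatorname*{ess\,sup}_{[a,b]}(f_n-c_n)=\operatorname*{ess\,sup}_{[a,b]}\{f_n^*-Ef_n^*+Ef_n-c_n\}+f_0\Big(\int K^*-1\Big).$$

Up to an additive constant, $M_n^+$ is therefore $\|K^*\|_2/\|K\|_2$ times the corresponding statistic for the kernel $K^*/\int K^*$. The first paragraph applies to the latter, and the limit law follows. By Lemmas 2.2, 4.1 and 4.3, the essential supremum on the right tends to zero in probability. Since $c_n\to f_0$ uniformly, this gives the second assertion of (i).

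For (iii), part (i) implies that $\|K^*\|_2=\|K\|_2$. Since $0\le K\le K^*$ a.e., we have $K=K^*$ a.e.

Now put $K_*=-(-K)^*$. This function is lower semicontinuous, and $0\le K_*\le K$ a.e. If $\int K_*=0$, Lemma 4.4 applied to $-K$ shows that $M_n^-$ is a.s. constant, which is excluded. Otherwise the proof of (i), with $S=\{-1\}$, gives (1.6) for $M_n^-$ with factor $\lambda\|K\|_2/\|K_*\|_2$. Hence $K_*=K=K^*$ a.e.

The function $K^*$ is continuous at every point where $K_*=K^*$. It is therefore locally Riemann integrable. ∎

For example, let $K$ be twice the indicator of a dense open subset of $(0,1)$ of measure $\frac12$. Then $K^*=2\cdot1_{[0,1]}$ and $K_*=K$ a.e. The maximum of $f_n$ converges to twice the true density, but it still has a double exponential limit. Its fluctuations are $\sqrt2$ times as large as the variance of $f_n(x)$ would suggest, while those of the minimum have the classical size.

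When $f$ is not constant and (1.5) fails, the expected local maxima may differ by more than $o(\lambda)$. Subtracting local medians removes this difficulty.

**Theorem 5.3.** *Let $f$ and $\tau$ be as in Theorem 5.1, and let the kernel be continuous almost everywhere. Divide $[a,b]$ into $\lceil\tau(b-a)\rceil$ equal intervals, and let $M_{nj}$ be the essential supremum of $|D_n|$ over the $j$-th of them. Then*

$$\max_j\,(M_{nj}-\operatorname{med}M_{nj})$$

*is asymptotically double exponential with factor $\sqrt{2\log\tau}$. The same is true with $D_n$ or $-D_n$ in place of $|D_n|$.*

**Proof.** Lemma 4.3 gives (3.1), so the variables $Z^\kappa(I_j)$ have bounded variances. By Lemma 2.2 and Chebyshev's inequality,

$$\operatorname{med}M_{nj}=\max_{\kappa\in S}\rho^\kappa(I_j)+o(\lambda)$$

uniformly in $j$. Apply Proposition 5.1 with $\beta^\kappa=\kappa\beta-\operatorname{med}M_{nj}$ on $I_j$. ∎
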